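# A Trichotomy for Shape-Restricted Global Grammar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the restrictions on the Grammar constraint that prescribe the shape of the productions but not their terminals. Each shape has a rank $\rho\in\{1,2,3\}$, computable in polynomial time. Every fixed grammar of that shape can be propagated on $n$ variables in $O(n^\rho)$ time, and by unit propagation on a CNF decomposition of size $O(n^\rho)$. If $\rho\ge2$, some fixed grammar of that shape has no decomposition of size $O(n^{\rho-\varepsilon})$ on which unit propagation even detects disentailment. This lower bound needs no complexity assumption. In particular, a shape guarantees decompositions with exponent below two exactly when all its languages are finite unions of fixed-growth languages. Finally, we show that the known dynamic program for an EditDistance constraint conjoined with two Regular constraints has optimal exponents among monotone real circuits, in both string length and automaton size.

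## 1 Introduction

Rosters and other sequences of decisions are conveniently specified by formal languages. The Regular constraint of Pesant [17] can be propagated in linear time, and the Grammar constraint of Sellmann [22] and Quimper and Walsh [19] in cubic time. Katsirelos, Maneth, Narodytska and Walsh [14] asked what lies in between. They showed that determinism does not help, since it can be obtained by renaming terminals. Two other restrictions do help: linear grammars take quadratic time, and fixed-growth grammars take linear time. This leaves open whether those bounds are optimal, and which other restrictions achieve them.

Later work gave conditional lower bounds for parsing one particular grammar [1], for edit distance [5,7], and for context-free reachability in graphs [15]. Refutations of two of the underlying hypotheses, SETH and the $k$-Clique hypothesis, were announced in 2026 (see [23]). Unconditional lower bounds are known for monotone circuits computing Clique [3,21] and Orthogonal Vectors [9]. Bessiere et al. [6] transfer monotone circuit bounds to CNF decompositions. Their simulation can square the size, so it does not determine polynomial exponents.

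In this paper we determine the exponent for every restriction that, like the two helpful ones, is given by a pattern of productions with unspecified terminals. We call such a pattern a *shape*. We prove that the worst-case size of a decomposition is at most linear, essentially quadratic or essentially cubic, and we give a formula that decides which. Up to finite unions, the fixed-growth languages of [14] exhaust the first case. The quadratic exponent for linear grammars is optimal for decompositions, but it extends to many non-linear shapes. We also prove a matching monotone lower bound for the conjunction of EditDistance and Regular constraints studied in [14].

## 2 Background

Grammars are context-free, with start symbol $S$ and alphabet $\Sigma$. They have no empty right-hand sides, and useless non-terminals are always removed. Constants in asymptotic bounds may depend on the grammar. A grammar is *fixed-growth* [14] if there are $l,r$ with $l+r\ge1$ such that each production is $A\to z$ with $z\in\Sigma^+$, or $A\to uBv$ with $u\in\Sigma^l$ and $v\in\Sigma^r$. Such grammars go back to Amar and Putzolu [4].

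We use three classical results.

- If no non-terminal $B$ derives $\alpha B\beta$ with both $\alpha$ and $\beta$ non-empty, the language is regular [8].
- The letter-count vectors of a context-free language form a finite union of sets $c+\mathbb N\pi_1+\dots+\mathbb N\pi_k$ [16].
- Among more than $j!(s-1)^j$ sets of size $j$ there is a *sunflower* of $s$ sets, meaning that all their pairwise intersections equal one *core* [11].

A *solution* of Grammar$([X_1,\dots,X_n],G)$ is a string of $L(G)$ in the product of the non-empty domains $D_1,\dots,D_n\subseteq\Sigma$. A *decomposition* is a CNF formula over variables $x_{i,a}$ and auxiliary variables. Its size is its number of literal occurrences. Initially $x_{i,a}$ is false if $a\notin D_i$, and true if $D_i=\{a\}$. The decomposition *detects disentailment* if unit propagation finds a conflict exactly when there is no solution. It enforces *domain consistency* if, in addition, it otherwise falsifies exactly the values that occur in no solution.

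Our upper bounds use *AND/OR graphs*. These are acyclic graphs in which each node describes a set of strings on an interval of positions. The leaves are the assignments $X_i=a$. An OR node takes the union of children on its own interval. An AND node concatenates children whose intervals partition its own. The following is the construction of Quimper and Walsh [20].

**Proposition 1.** *An AND/OR graph for $L(G)\cap\Sigma^n$ with $s$ nodes and edges gives a domain consistency propagator running in $O(s)$ time, and a decomposition of size $O(s)$ that enforces domain consistency.*

*Proof.* Use clauses stating that the root is true, an OR node implies some child, an AND node implies each child, and a non-root node implies some parent. Unit propagation falsifies, bottom-up, the nodes that describe no string within the domains. It then falsifies, top-down, the nodes cut off from the root. A surviving leaf extends to a solution because the children of an AND node have disjoint intervals. Conversely, a parse of any solution satisfies all clauses. ∎

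Our lower bounds apply to *monotone programs*. These are directed graphs whose sources are input bits or constants and whose other nodes are binary gates. The size is the number of nodes. We allow two kinds.

- A *network* has $\wedge$ and $\vee$ gates and may contain cycles. Gates start at 0 and are updated in synchronous rounds. Values only increase, so a network of size $M$ is stable after $M$ rounds.
- A *real circuit* is acyclic, and its gates are arbitrary non-decreasing functions $\mathbb R^2\to\mathbb R$, such as $\min$ and $+$.

A *checker* for a constraint is a monotone program that reads the bits $[a\notin D_i]$ and outputs 1 if there is no solution, and 0 otherwise. The next proposition is the simulation of [6] without the unrolling of cycles.

**Proposition 2.** *Over a fixed alphabet, a decomposition of size $s$ that detects disentailment gives a checker of size $O(s+n)$.*

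*Proof.* Create a node for each literal. It becomes 1 if the literal is initially true, or if it occurs in a clause whose other literals have all had their negations derived. Sharing conjunctions of prefixes and suffixes makes the cost of each clause linear in its length. The output tests whether two complementary literals have been derived. ∎

## 3 Grammar Shapes

In this section we define shapes and state the classification. Shapes are one-letter grammar forms under strict interpretation, in the sense of [10,12].

**Definition 1.** A *shape* is a grammar $F$ whose only terminal is $0$. A grammar $G$ *has shape* $F$ if there is a map $h$ from its non-terminals to those of $F$ that preserves the start symbol and, with all terminals sent to $0$, turns each production of $G$ into a production of $F$.

A non-terminal $A$ of $F$ is *self-embedding* if it has a *pump* $A\Rightarrow^+0^pA0^q$ with $p,q\ge1$. Fix one pump $(p_A,q_A)$ for each such $A$, and let
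$$\mathrm{Ctx}(A)=\{(i,j): S\Rightarrow^*0^iA0^j\}.$$
Put $d(A)=1$ if $q_Ai-p_Aj$ is bounded on $\mathrm{Ctx}(A)$, and $d(A)=2$ otherwise. The choice of pump does not matter, since boundedness forces all pumps of $A$ to be proportional. Let $w(A)\in\{1,2,\dots,\infty\}$ be the supremum of the number of occurrences of self-embedding non-terminals in a sentential form derived from $A$.

**Definition 2.** The *rank* of $F$ is
$$\rho(F)=\min\Big\{3,\ \max_A\big(d(A)+w(A)-1\big)\Big\},$$
where $A$ ranges over the self-embedding non-terminals. The rank is 1 if there are none.

Table 1 gives examples, using the productions $E\to0E0\mid0$ wherever $E$ occurs.

**Table 1.** Some shapes and their ranks.

| Shape | Rank |
|---|---|
| $S\to0^lS0^r\mid0$ (fixed growth) | 1 |
| $S\to0S\mid S0\mid0$ (linear) | 2 |
| $S\to0S\mid E$ | 2 |
| $S\to ES\mid E$ | 2 |
| $S\to0S0\mid EE$ | 2 |
| $S\to0S0\mid EEE$ | 3 |
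| $S\to0S\mid S0\mid EE$ | 3 |
| $S\to SS\mid0$ (Chomsky form) | 3 |

**Theorem 1.** *Let $F$ be a shape of rank $\rho$.*

1. *Every fixed grammar of shape $F$ has a domain consistency propagator running in $O(n^\rho)$ time, and decompositions of size $O(n^\rho)$ that enforce domain consistency.*
2. *If $\rho\ge2$, there is a fixed grammar of shape $F$ with the following property. For every $\varepsilon>0$ and infinitely many $n$, every checker, and every decomposition that detects disentailment, has size at least $n^{\rho-\varepsilon}$.*

For rank 3, part 1 follows from the CYK graph [20]. Section 4 proves the rest of part 1, and Section 5 proves part 2.

We first describe contexts by a grammar. Give each non-terminal $B$ of $F$ a primed copy. For each production $B\to\alpha C\beta$ and each choice of the non-terminal occurrence $C$, add the *spine production* $B'\to\alpha C'\beta$. Then $S'\Rightarrow^*0^iA'0^j$ iff $(i,j)\in\mathrm{Ctx}(A)$. Using separate copies of $F$ on the two sides of the primed symbol gives a grammar $F_A$ of polynomial size for $\{a^icb^j:(i,j)\in\mathrm{Ctx}(A)\}$.

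**Proposition 3.** *The rank of a shape can be computed in polynomial time.*

*Proof.* Draw an edge $B\to C$ for each spine production. Mark it *left* if $\alpha$ is non-empty and *right* if $\beta$ is non-empty. Then $A$ is self-embedding iff both marks occur in its strongly connected component. A short closed walk through both marks, with shortest strings substituted for the side symbols, gives a pump with polynomially many bits. The values $\min\{w(A),3\}$ are found by fixed-point iteration over the productions.

To find $d(A)$, give $a,b,c$ the weights $q_A,-p_A,0$. Suppose $F_A$ has $k$ non-terminals. For each of them, compute the maximum weight of a parse tree of height at most $k$, and of height at most $k+1$. If all these pairs agree, the iteration has reached a fixed point and weights are bounded above. Conversely, if weights are bounded above, cutting out a repetition of a non-terminal never lowers the weight, so the pairs agree. Boundedness from below is symmetric. ∎

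## 4 Grammars of Rank One and Two

Let $G$ have shape $F$. Call a non-terminal of $G$ *special* if its image is self-embedding. For a non-terminal $A$, let $R_A$ be the set of strings of terminals and special symbols obtained by applying one production to $A$ and then rewriting only non-special symbols.

Each $R_A$ is regular. To see this, treat special symbols as terminals. A non-special $B$ cannot derive $\alpha B\beta$ with $\alpha,\beta$ non-empty, since $h(B)$ would then be self-embedding. So the result of [8] applies.

**Theorem 2.** *If $F$ has rank 1, then $L(G)$ is a finite union of fixed-growth languages. Every such union has AND/OR graphs of size $O(n)$.*

*Proof.* The idea is that a derivation stays within bounded distance of a fixed growth rate, so a bounded buffer makes the rate exact.

A parse tree either has no special node, or has a special node with no other below it. Hence $L(G)$ is the union of the regular language $R_S\cap\Sigma^+$, which is fixed-growth, and the languages
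$$L_A=\{uzv: S\Rightarrow^*uAv,\ u,v\in\Sigma^*,\ z\in R_A\cap\Sigma^+\}$$
for special $A$. Fix $A$, and let $(p,q)$ be the pump of $h(A)$.

Consider a production $B\to\alpha C\beta$ in which $C$ derives, in zero or more steps, a form containing $A$. Then $\alpha$ and $\beta$ derive only finitely many terminal strings. Otherwise $\mathrm{Ctx}(h(A))$ would contain infinitely many pairs with one coordinate fixed, contradicting $d(h(A))=1$. Substituting these strings gives finitely many linear productions that generate all the forms $uAv$.

Next take a deterministic automaton for $R_A\cap\Sigma^+$, and use pairs of its states as non-terminals. Add the following productions:

- $A\to\langle s,s'\rangle$, for $s$ initial and $s'$ accepting;
- $\langle s,s'\rangle\to x\langle t,t'\rangle y$, when $x\in\Sigma^p$ leads from $s$ to $t$ and $y\in\Sigma^q$ leads from $t'$ to $s'$;
- $\langle s,s'\rangle\to z$, when $1\le|z|\le p+q$ and $z$ leads from $s$ to $s'$.

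We obtain a linear grammar $H$ for $L_A$. The quantity $q|u|-p|v|$ is bounded over its sentential forms $uBv$. Indeed, a form in the first phase extends to a context of $A$ by adding boundedly many letters, and the second phase leaves the quantity unchanged.

Now take non-terminals $[u,B,v]$ with $|u|,|v|\le c$, for a large constant $c$. The start symbol is $S$ with two empty buffers. Add $[u,B,v]\to x[u',B',v']y$ whenever $|x|=p$, $|y|=q$ and $uBv\Rightarrow_H^*xu'B'v'y$. Add $[u,B,v]\to z$ whenever $uBv\Rightarrow^*_Hz\in\Sigma^+$ and $|z|\le c$. This grammar is fixed-growth and generates a subset of $L_A$.

For the converse, take a derivation in $H$. For each $k\ge0$, consider its first form $uBv$ with $|u|\ge kp$ and $|v|\ge kq$, if there is one. One of the excesses $|u|-kp$ and $|v|-kq$ is bounded because this is the first such form. The other is then bounded because $q|u|-p|v|$ is. So the excess letters fit in the buffers, and consecutive values of $k$ are joined by a production. For the last $k$, the final form containing a non-terminal has $|u|<(k+1)p$ or $|v|<(k+1)q$. Both its excesses are therefore bounded, and a terminal production finishes the derivation.

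Finally, a fixed-growth grammar needs nodes only on the $O(n)$ intervals $(kl,n-kr]$, each with boundedly many alternatives. One more OR node forms the union. ∎

**Theorem 3.** *If $F$ has rank 2, then $L(G)\cap\Sigma^n$ has an AND/OR graph of size $O(n^2)$.*

*Proof.* The idea is that an interval must be split at an arbitrary point only when it belongs to a family of $O(n)$ intervals.

For special $A$, let $R'_A$ be the union of $R_B$ over all special $B$ with $A\Rightarrow^*B$, with the strings consisting of a single special symbol removed. This language is regular. Its members are derivable from $A$, and together they derive every terminal string that $A$ does. Each contains at most $w(h(A))\le2$ special symbols. Take disjoint deterministic automata for the languages $R'_A$.

For each non-empty interval $I$ we create two kinds of nodes. The node $[A;I]$ describes strings on $I$ derived from the special symbol $A$. For $c\in\{0,1\}$, the node $[s,t,c;I]$ describes strings on $I$ derived from labels of paths from $s$ to $t$ that contain exactly $c$ special symbols.

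A label with at most one special symbol is a single symbol, or begins or ends with a terminal. So $[s,t,c;I]$ has $O(1)$ alternatives. Each is a leaf, a node $[B;I]$, or the concatenation, in either order, of a leaf and a path node on an interval shorter by one.

The node $[A;I]$ has the alternatives $[s_0,t,c;I]$, where $s_0$ is initial and $t$ is accepting in the automaton for $R'_A$. If $w(h(A))=2$, it may also need the concatenations of $[s_0,s,1;I_1]$ and $[s,t,1;I_2]$, for all states $s$ and all splits of $I$ into $I_1,I_2$. In this case $d(h(A))=1$. So in a parse of a string of length $n$, the symbol $A$ covers an interval $(i,n-j]$ only if $|qi-pj|$ is at most a constant, where $(p,q)$ is the pump of $h(A)$. We add the splits only on these $O(n)$ intervals. This costs $O(n^2)$ and loses no complete parse.

A cycle would have to stay on one interval, and so pass from some $[A;I]$ through $[s_0,t,1;I]$ to some $[B;I]$. This is impossible because $B\notin R'_A$.

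For the root, take an automaton for $R_S$. Let $[t;j]$ describe the strings on $(0,j]$ derived from labels of paths from its initial state to $t$. Branch on the last transition and on the position where the string derived from its label begins. This gives $O(n)$ nodes with $O(n)$ alternatives each. The root is the union of $[t;n]$ over accepting $t$. ∎

Both graphs can be built in time proportional to their size bounds. Proposition 1 now gives part 1 of Theorem 1.

## 5 Hard Grammars of a Given Shape

We first prove a lower bound for Clique that survives cycles. We then embed Clique in every shape of rank 2 or 3.

Consider graphs whose vertices form $K$ parts of size $N$. A *pair* consists of two vertices from different parts. The input bit $z_e$ is 1 if the pair $e$ is not an edge. For acyclic Boolean circuits, the following lemma is essentially due to Alon and Boppana [3], building on Razborov [21]. Pudlák [18] extended their method to real gates by considering thresholds. We follow the same method, and show that all rounds or thresholds of one gate can be handled together at polylogarithmic cost.

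**Lemma 1.** *Fix $K\ge3$. A monotone program that outputs 1 on graphs without a $K$-clique, and 0 on the others, has size $\Omega(N^K/\log^cN)$, where $c$ depends only on $K$.*

*Proof.* Let $N$ be large, and assume the size is $M\le N^K$. Identify a colouring $\chi$ of the vertices by $K-1$ colours with the graph that lacks exactly the monochromatic pairs. The output on $\chi$ is 1. Identify a transversal $Q$, with one vertex from each part, with the graph whose edges are the pairs inside $Q$. The output on $Q$ is 0.

Associate *events* with each node $g$. In a network these are
$$E(g,t)=\{\chi: g\text{ is 1 on }\chi\text{ after }t\text{ rounds}\},\qquad0\le t\le M.$$
In a real circuit they are $E(g,Q)=\{\chi:g(\chi)>g(Q)\}$, for all transversals $Q$. In both cases a node has at most $N^K+1$ events, and they form a chain under inclusion.

A *term* is a set of at most $K-1$ vertices. A uniformly random colouring is injective on a given term with probability at least $(K-1)!/(K-1)^{K-1}\ge e^{-K}$. This remains true after conditioning on any injective colouring of a subset of the term.

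Let $\delta=N^{-4K}$, and let $W$ initially contain all colourings. Write $W(E,U)$ for the colourings in $W\cap E$ that are injective on the term $U$. While there are an event $E$ and a term $U$ with $0<\Pr[W(E,U)]<\delta$, delete $W(E,U)$ from $W$. Each choice of $(E,U)$ is used at most once, so the deleted probability is at most
$$M(N^K+1)(KN)^K\delta<e^{-K}.$$
For the final $W$, say that $U$ *blocks* a set $E$ of colourings if $W(E,U)=\emptyset$. Blocking is preserved by enlarging the term or shrinking the set. No term blocks the set of all colourings.

*Each event has few minimal blockers.* Let $s=\lceil e^K\ln(1/\delta)\rceil+1$. Suppose $s$ minimal blockers of an event $E$ form a sunflower with core $U_0$. The core does not block $E$, so $\Pr[W(E,U_0)]\ge\delta$. Every colouring in this set is injective on $U_0$ but on none of the $s$ blockers. Given the colours of $U_0$, these failures are independent. Their joint probability is at most $(1-e^{-K})^s<\delta$, a contradiction. So an event has at most $\beta=K!\,s^K$ minimal blockers.

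*Each node has few minimal blockers.* List the events of $g$ as $E_1\subseteq E_2\subseteq\cdots$. Let $\mathcal M_g$ contain the terms that minimally block at least one of them. Suppose $U$ first does so at $E_i$, with $i>1$. Then $U$ blocks $E_{i-1}$ and properly contains a minimal blocker $U'$ of $E_{i-1}$. Choose such a $U'$ as the parent of $U$. By minimality of $U$, the term $U'$ does not block $E_i$. Hence $U'$ determines $i$, and it has at most $\beta$ children. This forest has at most $\beta$ roots and $K$ levels, so $|\mathcal M_g|\le K\beta^K$.

*Every transversal is a union of two blockers.* We claim that each $Q$ equals $U\cup U'$ for some $U\in\mathcal M_f$ and $U'\in\mathcal M_{f'}$, where $f,f'$ are the inputs of one gate. Suppose this fails for $Q$. Call a set of colourings *covered* if a term contained in $Q$ blocks it. If an event of $f$ and an event of $f'$ are covered, then so is their union. Indeed, choose minimal blockers inside $Q$. Their union is a proper subset of $Q$, so it is a term, and it blocks both events. Note also that the empty set is covered, and that $\{\chi:z_e(\chi)=1\}$ is covered by $e$ whenever $z_e(Q)=0$.

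In a network, we show by induction on $t$ that $E(g,t)$ is covered whenever $g$ is 0 on $Q$ after $t$ rounds. The last observation handles sources and round 0. For an $\wedge$ gate, one input was 0 in the previous round, and its event contains $E(g,t)$. For an $\vee$ gate, both inputs were 0, and $E(g,t)$ is the union of their events.

In a real circuit, monotonicity gives $E(g,Q)\subseteq E(f,Q)\cup E(f',Q)$ for a gate $g$ with inputs $f,f'$. So every $E(g,Q)$ is covered, by induction from the sources.

In either case the output node shows that the set of all colourings is covered, a contradiction. The claim follows, and with it $N^K\le MK^2\beta^{2K}$. ∎

We reach grammars through the *$r$-fold test problem*. An instance consists of bits $\alpha^{kl}_t(a)$, for distinct $k,l\in\{1,\dots,r\}$, $1\le t\le\tau$ and $0\le a<m$. A solution is a choice of $a_1,\dots,a_r$ such that
$$\alpha^{kl}_t(a_k)\vee\alpha^{lk}_t(a_l)\qquad\text{for all }k\ne l\text{ and all }t.$$
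For $r=2$ this is Orthogonal Vectors with complemented bits. Abboud, Backurs and Vassilevska Williams [1] used three pairwise comparisons of this kind in a grammar of their own design. Here the shape is prescribed, and we need the following lemma to position the comparisons.

**Lemma 2.** *If $d(A)=2$, there is an integer $\Delta\ge1$ with the following property. For every integer $R\ge1$ there are $i_0,j_0=O(R)$ such that $(i_0+a\Delta,\,j_0+b\Delta)\in\mathrm{Ctx}(A)$ for all integers $0\le a,b\le R$.*

*Proof.* Apply [16] to $F_A$, and let $\sigma=(p_A,q_A)$. Since $d(A)=2$, we have $c+\mathbb N\pi\subseteq\mathrm{Ctx}(A)$ for some $c$ and some $\pi$ not parallel to $\sigma$. Pumping $A$ gives $c+\mathbb N\pi+\mathbb N\sigma\subseteq\mathrm{Ctx}(A)$. Let $\Delta=|\det(\pi,\sigma)|$. Both $(\Delta,0)$ and $(0,\Delta)$ are integer combinations of $\pi$ and $\sigma$, with coefficients of absolute value at most some integer $\lambda$. Take $(i_0,j_0)=c+2\lambda R(\pi+\sigma)$. ∎

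**Theorem 4.** *Let $F$ have rank $r\in\{2,3\}$. There is a grammar $G$ of shape $F$ such that, for all $m$ and $\tau$, the $r$-fold test problem reduces in linear time to satisfying its Grammar constraint on $n=\Theta(m\tau)$ variables. The length $n$ depends only on $m$ and $\tau$. Each membership $a\in D_i$ is either constant or equal to one fixed bit of the instance.*

*Proof.* The idea is that a pump scans two distant parts of the string in step, and so compares them. The rank provides enough freedom to choose $r$ such parts independently.

*The grammar.* We include $F$ in $G$, to generate strings of zeros. Whenever $h(B)\Rightarrow_F^+h(\gamma)$, we may add a rule $B\to\gamma$ without changing the shape. It abbreviates a copy of that derivation with fresh non-terminals at its inner nodes.

Let $B$ be self-embedding with pump $(p,q)$, and suppose $B\Rightarrow_F^*h(\gamma)$. The *band* $\langle B:\gamma\rangle$ is the string $\mathtt s\,0^{p-1}\hat B\,0^{q-1}\mathtt s'$, where $h(\hat B)=B$ and
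$$\hat B\to\ \mathtt 1\,0^{p-1}\hat B\,0^q\ \mid\ 0^p\hat B\,0^{q-1}\mathtt 1'\ \mid\ \mathtt f\,0^{p-1}\gamma\,0^{q-1}\mathtt f'.$$
Every band has its own non-terminal $\hat B$ and its own six non-zero letters. A use of one of the first two rules is a *test*. The strings that the band writes to the left and right of $\gamma$ are its two *windows*. Thus each window has a private start letter, test letter and finish letter.

If $r=2$, some $A$ has $d(A)=2$. Indeed, if a sentential form contains two self-embedding symbols, pumping the second changes only the right context of the first. If $r=3$, some $A$ has $w(A)\ge3$, or has $d(A)=2$ and $w(A)\ge2$. So one of the following cases applies. Here the $B_k$ are self-embedding, the $u_k$ are fixed strings of zeros, $h$ removes primes, and $S'$ is the start symbol.

**(a)** $r=2$ and $d(A)=2$. Use the spine productions and $A'\to\langle A:A\rangle$.

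**(b)** $r=3$, $d(A)=2$ and $A\Rightarrow^*u_0B_1u_1B_2u_2$. Use the spine productions and
$$A'\to\big\langle A:\ u_0\langle B_1:B_1\rangle u_1\langle B_2:B_2\rangle u_2\big\rangle.$$

**(c)** $r=3$ and $A\Rightarrow^*u_0B_1u_1B_2u_2B_3u_3$. Let $(p,q)$ be the pump of $A$, and fix $(i_1,j_1)\in\mathrm{Ctx}(A)$ with $i_1>0$. Use $S'\to0^{i_1}A''0^{j_1}$ and
$$A''\to0^pA''0^q\ \mid\ u_0\langle B_1:B_1\rangle u_1\langle B_2:B_2\rangle u_2\langle B_3:B_3\rangle u_3.$$

Every complete derivation uses each band exactly once.

*Positions of the windows.* Call a derivation *full* if each band makes exactly $\tau$ tests. In (a) and (b), let $i,j$ be the lengths of the outer strings of zeros. In (c), let $x$ count the uses of $A''\to0^pA''0^q$. Let $\zeta_1,\zeta_2,\dots$ be the numbers of zeros between the two windows of the innermost bands, from left to right. Define parameters $\xi_k$, and give each window an *owner* $k$, as follows.

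| Case | Parameters $\xi_1,\dots,\xi_r$ | Owners, left to right |
|---|---|---|
| (a) | $i,\ j$ | $1,2$ |
| (b) | $i,\ i+\zeta_1,\ j$ | $1,1,2,2,3,3$ |
| (c) | $x,\ px+\zeta_1,\ px+\zeta_1+\zeta_2$ | $1,2,2,3,3,1$ |

Among full derivations of a given total length, the position of a window with owner $k$ is an affine function of $\xi_k$ alone, with non-zero integer slope. Moreover, for any two distinct owners there is exactly one band whose windows have those owners.

Let $\ell(B)$ be the length of a shortest string derived from $B$ in $F$. Put $L=(\tau+2)\Delta\prod_B(p_B+q_B)$, where the product is over all self-embedding $B$. In (a) and (b), take $\Delta,i_0,j_0$ from Lemma 2 with $R=mL$. In (c), put $\Delta=1$. For $0\le a_1,\dots,a_r<m$, make the following choices.

In case (a),
$$i=i_0+a_1L,\qquad j=j_0+a_2L,\qquad\zeta_1=\ell(A)+(2m-a_1-a_2)L.$$
In case (b),
$$i=i_0+a_1L,\qquad j=j_0+a_3L,$$
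$$\zeta_1=\ell(B_1)+(m-a_1+a_2)L,\qquad\zeta_2=\ell(B_2)+(2m-a_2-a_3)L.$$
In case (c),
$$x=a_1L,\qquad\zeta_1=\ell(B_1)+(pm-pa_1+a_2)L,$$
$$\zeta_2=\ell(B_2)+(m-a_2+a_3)L,\qquad\zeta_3=\ell(B_3)+(qm+m-qa_1-a_3)L.$$

Each choice is realised by full derivations. The outer contexts exist by Lemma 2, and a self-embedding $B$ derives $0^{\ell(B)+tL}$ for every $t\ge0$. In each case the $a_k$ cancel from the total length, which is a fixed $n=\Theta(m\tau)$. Also, $\xi_k$ equals a constant plus $a_kL$.

*The domains.* For a window with owner $k$, let *slot $a$* be the interval it occupies when $a_k=a$. The slots of one window are disjoint, since they start at least $L$ apart and have length at most $L$. Put $0$ in every domain. In each slot, allow the window's start and finish letters at their places. Allow its test letter at the place of the $t$-th test iff $\alpha^{kl}_t(a)=1$, where $l$ owns the other window of the band.

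($\Rightarrow$) Given a solution $a_1,\dots,a_r$, take a corresponding full derivation. At each test, at least one of the two test letters is allowed. Choosing its rule gives a string within the domains.

($\Leftarrow$) Take a derivation of a string within the domains. The two start letters of a band must stand at the start places of slots. The band cannot finish after fewer than $\tau$ tests, since its finish letters are not allowed there. It cannot make test $\tau+1$, since neither test letter is allowed there. So the derivation is full, and every window fills one of its slots. The index of this slot determines, and is determined by, the parameter of its owner. Hence all windows with owner $k$ have the same index $a_k$. The tests show that $a_1,\dots,a_r$ is a solution. ∎

To encode cliques, divide the parts of the graph into *groups*. A *tuple* of a group picks one vertex from each of its parts. It *excludes* a pair $e$ if some endpoint of $e$ lies in that group but not in the tuple. Tuples from several groups together form a clique iff every pair within the union of those groups is an edge or is excluded by one of the tuples.

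*Proof of Theorem 1, part 2.* Take $G$ from Theorem 4. Use $\rho$ groups of $\kappa\ge2$ parts, and let $a$ range over the $m=N^\kappa$ tuples of a group. For $k<l$, index the tests by the $\tau=\Theta(N^2)$ pairs $e$ within the union of groups $k$ and $l$. Put $\alpha^{kl}_e(a)=1$ if $a$ excludes $e$, and $\alpha^{kl}_e(a)=1-z_e$ otherwise. Put $\alpha^{lk}_e(b)=1$ iff $b$ excludes $e$.

Solutions are exactly the $\rho\kappa$-cliques, and every bit $[a\notin D_i]$ is a constant or some $z_e$. A checker for length $n=\Theta(N^{\kappa+2})$ therefore gives a program of the same size for Lemma 1. Its size is at least
$$n^{\rho-2\rho/(\kappa+2)}/\log^{O(1)}n.$$
Since $G$ does not depend on $\kappa$, we can take $\kappa$ arbitrarily large. Proposition 2 transfers the bound to decompositions. ∎

Combining Theorems 1 and 2 shows how far the linear-time case of [14] can be extended.

**Corollary 1.** *For a shape $F$, the following are equivalent.*

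1. *$F$ has rank 1.*
2. *Every grammar of shape $F$ generates a finite union of fixed-growth languages.*
3. *Every grammar of shape $F$ has, for some $\varepsilon>0$, decompositions of size $O(n^{2-\varepsilon})$ that detect disentailment.*

Theorem 4 also has a consequence for arbitrary algorithms. For rank 3, set all bits involving the third index to 1.

**Corollary 2.** *Every shape of rank at least 2 has a grammar with the following property. Detecting disentailment in $O(n^{2-\varepsilon})$ time, for $0<\varepsilon<1$, would solve Orthogonal Vectors on $m$ vectors of dimension $\tau$ in $O((m\tau)^{2-\varepsilon})$ time.*

The cubic lower bound does not extend to arbitrary algorithms, since fast matrix multiplication detects disentailment in subcubic time [14].

Note that the rank describes the hardest grammars of a shape. No computable classification exists for individual grammars, by an argument of Greibach [13]. Let $H\subseteq\Sigma^+$ be the hard language for a shape of rank 3. Given a context-free $L\subseteq\Sigma^+$, consider $L\#\Sigma^+\cup\Sigma^+\#H$. If $L=\Sigma^+$, this language is regular. Otherwise, fixing a prefix $u\#$ with $u\in\Sigma^+\setminus L$ leaves the constraint for $H$. It is undecidable which case holds.

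## 6 The EditDistance Constraint

EditDistance$(\mathbf X,\mathbf Y,\theta)$ holds iff at most $\theta$ insertions, deletions and substitutions turn $\mathbf X$ into $\mathbf Y$. We treat $\theta$ as a given number and write $n$ for the total length of the two sequences. Over a fixed alphabet, Katsirelos et al. [14] propagate its conjunction with Regular$(\mathbf X,R_1)$ and Regular$(\mathbf Y,R_2)$ in $O(n^2(|R_1|+|R_2|)^2)$ time. Their bottom-up pass is a real circuit of this size: give removed values cost $\theta+1$, combine costs with $\min$ and $+$, and test whether the result exceeds $\theta$. We show that no checker improves either exponent.

We use an alignment gadget in the style of [2,5,7]. Let $u_1,\dots,u_m$ and $v_1,\dots,v_{2m}$ be strings of digits of length $\tau\ge2$. Put $\mu=\tau-1$ and $P=(2m-1)\mu$. With four further letters, define
$$f_i=\mathtt a^\mu u_i,\qquad g_j=\mathtt d^\tau v_j\,\mathtt a^\mu\mathtt d^\tau,$$
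$$x=\mathtt c^P(\mathtt b^\mu f_1)(\mathtt b^\mu f_2)\cdots(\mathtt b^\mu f_m)\,\mathtt c^P,$$
$$y=\mathtt d^P(\mathtt b^\mu g_1)\,\mathtt c^\mu(\mathtt b^\mu g_2)\,\mathtt c^\mu\cdots\mathtt c^\mu(\mathtt b^\mu g_{2m})\,\mathtt d^P.$$
Call the parenthesised factors *units*, and let $\theta=|y|-3m\mu-1$.

**Lemma 3.** *If $u_i=v_{i+s}$ for some $i$ and some $0\le s\le m$, the edit distance between $x$ and $y$ is at most $\theta$. If no $u_i$ equals any $v_j$, it exceeds $\theta$.*

*Proof.* For the first claim, align unit $k$ of $x$ with unit $k+s$ of $y$, for all $k$, and match their letters $\mathtt b$. Match the digits in unit $i$, and the letters $\mathtt a$ in the other units. Match the $m$ blocks $\mathtt c^\mu$ of $y$ outside the aligned range to the innermost letters $\mathtt c$ of $x$. This gives $3m\mu+1$ matches. Each remaining letter of $x$ can be substituted by a $\mathtt d$, in its aligned unit or at the corresponding end of $y$. Inserting the rest of $y$ gives total cost $\theta$.

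For the second claim, every unmatched letter of $y$ costs one operation. So it suffices to show that an alignment has at most $3m\mu$ matches. If no letter in a unit of $x$ is matched, there are at most $P$. Otherwise, suppose the matches from the units of $x$ span $k$ consecutive units of $y$. The $k-1$ blocks $\mathtt c^\mu$ between these are unmatched, so at most $(2m-k)\mu$ matches use $\mathtt c$.

Call $(i,j)$ a *link* if a letter of $f_i$ is matched in $g_j$. A link carries at most $\mu$ matches, because it cannot use both $\mathtt a$ and digits, and $u_i\ne v_j$. If $g_j$ has $\lambda_j\ge1$ links, at least $\lambda_j-1$ blocks $\mathtt b^\mu$ of $x$ lie between letters matched in $g_j$. These blocks are unmatched, and they are different for different $j$. Let $\Lambda$ be the sum of $\lambda_j-1$ over the $g_j$ that have links. Then there are at most $k+\Lambda$ links, and at most $(m-\Lambda)\mu$ matches use $\mathtt b$. The total is at most
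$$(2m-k)\mu+(k+\Lambda)\mu+(m-\Lambda)\mu=3m\mu.\qquad∎$$

**Theorem 5.** *Let $\gamma\ge0$ be rational and $\varepsilon>0$. For infinitely many $n$ there are an EditDistance constraint of total length $n$ over eight letters, and deterministic automata $R_1,R_2$ with $O(n^\gamma)$ states, such that every checker for the conjunction has size at least $n^{2+2\gamma-\varepsilon}$. The same holds for decompositions that detect disentailment. For $\gamma=0$, the Regular constraints can be omitted.*

*Proof.* The idea is to select two tuples by the alignment and two more by the states of the automata. First let $\gamma>0$. Take four groups with $\kappa,\kappa,\kappa',\kappa'$ parts, where $\kappa$ is large and $\kappa'+2=\gamma(\kappa+2)$. Let $m=N^\kappa$. Fix $\mathbf X$ and $\mathbf Y$ to the strings $x$ and $y$, except for the factors $u_i$ and $v_j$. Associate $u_i$ with the $i$-th tuple of group 1. Associate both $v_j$ and $v_{j+m}$ with the $j$-th tuple of group 2.

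Each factor starts with a header of $O(\log N)$ digits from $\{1,2\}$, naming one tuple of group 3 and one of group 4. It continues with one digit from $\{1,2,3,4\}$ for each pair $e$. Thus $\tau=\Theta(N^2)$ and $n=\Theta(N^{\kappa+2})$. We restrict the digit for $e$ as follows.

- In $u_i$, the domain contains 1 iff $e$ is an edge or the associated tuple excludes $e$.
- In $v_j$, the domain contains 2 iff the associated tuple excludes $e$.
- In $u_i$, the automaton $R_1$ allows 3 iff the header's tuple from group 3 excludes $e$.
- In $v_j$, the automaton $R_2$ allows 4 iff the header's tuple from group 4 excludes $e$.

All other digits are allowed. The factors are the maximal runs of digits. Each automaton therefore stores only its position in the current factor and the name of one tuple, whose validity it checks. This takes $O(N^{\kappa'+2})=O(n^\gamma)$ states.

If some $u_i$ equals some $v_j$, every pair is an edge or is excluded by one of the four tuples, so they form a clique. Conversely, a clique gives a string allowed in both associated factors. One of the two copies in $y$ has an index $j$ with $0\le j-i\le m$. The other factors can be filled with a valid header followed by 2s in $x$ and by 1s in $y$.

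By Lemma 3, the conjunction has a solution iff the graph has a $(2\kappa+2\kappa')$-clique. Every input of a checker is a constant or some $z_e$. Lemma 1 gives size at least
$$n^{2+2\gamma-8/(\kappa+2)}/\log^{O(1)}n.$$
For $\gamma=0$, omit groups 3 and 4, their digits, the headers and the automata. The same argument gives exponent $2-4/(\kappa+2)$. Taking $\kappa$ large and applying Proposition 2 completes the proof. ∎

## 7 Conclusions

When a restriction is given by a shape, the worst-case size of a decomposition is at most linear, essentially quadratic or essentially cubic, and the rank tells us which. Fixed-growth languages and their finite unions account for the whole linear case. The quadratic case reaches well beyond linear grammars, although the shape $S\to0S0\mid EEE$ is already cubic. For EditDistance conjoined with Regular constraints, the known dynamic program has optimal exponents among monotone programs. Our classification treats the grammar as fixed, and the best dependence on its size within a given shape remains open.
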